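# A Short Proof of the Error Bounds for Multiclass Boosting with Weak Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

GrPloss and BoostMA are boosting algorithms for multiclass problems. Eibl and Pfeiffer (2005) showed, in separate derivations, that the pseudo-loss error of the first and the maxlabel error of the second decrease exponentially. We obtain these results from one short argument. Up to a constant factor, each round multiplies the weights by a geometric mean of $c/r$ and $(1-c)/(1-r)$, where $r$ is the weighted accuracy of the base classifier and $c$ is the level it has to beat. The corresponding arithmetic mean has average $c+(1-c)=1$, so normalization can only increase the weights. The error bound then follows by counting. The proof neither tracks normalization constants nor minimizes and evaluates a bound in the step size. It gives the original product bounds exactly, and twice the original exponent for BoostMA.

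**Keywords:** boosting, multiclass, error bounds, arithmetic and geometric means, decision stumps

## 1. Introduction

Error bounds for boosting with confidence-rated classifiers are usually proved by the method of Freund and Schapire (1997) and Schapire and Singer (1999). One bounds the error by an exponential loss and writes this loss as a product of normalization constants. One then bounds each constant by a function of the step size and evaluates this function at its minimum. Rätsch and Warmuth (2005) used the method for two-class boosting with a target margin. Eibl and Pfeiffer (2005) used it for their main results: the bound for GrPloss (their Theorem 2), its refinement for decision stumps (their Equation 13) and the bound for BoostMA (their Theorem 3).

In this paper we prove all three by writing the update as a likelihood ratio, from which the bound can be read off. This device is known from proofs of Chernoff's bound for independent coin flips (Chen, 2013; Mulzer, 2018, Section 3.4). The closest idea in boosting is due to Nock and Nielsen (2007), who avoid normalization by changing the algorithm to a linear update. We leave the algorithms unchanged and use a linear update only for comparison. Section 2 contains the whole argument, Section 3 specializes it to GrPloss, and Section 4 compares it with earlier proofs.

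The training examples are $(x_i,y_i)\in X\times Y$ for $i=1,\dots,N$, where $2\le|Y|<\infty$. In round $t=1,\dots,T$ a base classifier $h_t:X\times Y\to[0,1]$ is trained with a distribution $D_t$ on the examples. How it is trained plays no role. Our main tool is the inequality of the arithmetic and geometric means,

$$a^z b^{1-z}\le za+(1-z)b\qquad(a,b>0,\ 0\le z\le1), \tag{1}$$

which expresses the concavity of the logarithm.

## 2. Algorithm BoostMA

Section 2.1 recalls the algorithm and its error measure. The bounds are derived in Section 2.2.

### 2.1 Update Rule and Maxlabel Error

Figure 1 gives a reweighting rule for arbitrary scores $z_t(i)\in[0,1]$, which may depend on everything that happened before.

---

**Input:** a level $c\in(0,1)$.

**Initialization:** $D_1(i)=1/N$.

**For** $t=1,\dots,T$:

- Receive scores $z_t(i)\in[0,1]$ and put $r_t=\sum_i D_t(i)z_t(i)$.
- If $r_t\le c$, discard this round and stop.
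- Put
$$\alpha_t=\ln\frac{(1-c)r_t}{c(1-r_t)}.$$
- Let $D_{t+1}$ be the distribution proportional to $D_t(i)\,e^{-\alpha_t(z_t(i)-c)}$.

---

Figure 1: The reweighting rule

BoostMA is this rule with $z_t(i)=h_t(x_i,y_i)$. It predicts a label maximizing $f(x,y)=\sum_t\alpha_th_t(x,y)/\sum_t\alpha_t$. We assume $r_t<1$, so that $\alpha_t$ is defined. Remark 1 below treats $r_t=1$.

**Definition 1** *The maxlabel error $mxerr$ is the fraction of training examples with $f(x_i,y_i)<c$.*

Since the $\alpha_t$ are positive, all these examples lie in

$$B:=\Big\{i:\ \sum_t\alpha_t\,(z_t(i)-c)\le0\Big\}.$$

### 2.2 Derivation of the Bounds

Define

$$m_t(z):=\Big(\frac{c}{r_t}\Big)^{z}\Big(\frac{1-c}{1-r_t}\Big)^{1-z}.$$

The function $\ln m_t$ is affine with slope $-\alpha_t$, that is,

$$m_t(z)=m_t(c)\,e^{-\alpha_t(z-c)}. \tag{2}$$

(i) Normalization can only increase the weights:
By (2), $D_{t+1}$ arises by dividing the numbers $D_t(i)\,m_t(z_t(i))$ by their sum. By (1), this sum is at most

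$$r_t\cdot\frac{c}{r_t}+(1-r_t)\cdot\frac{1-c}{1-r_t}=1. \tag{3}$$

Hence $D_{t+1}(i)\ge D_t(i)\,m_t(z_t(i))$.

(ii) Counting the errors:
By (i) and (2), every $i\in B$ has final weight

$$D_{T+1}(i)\ \ge\ \frac1N\prod_t m_t(z_t(i))\ \ge\ \frac1N\prod_t m_t(c).$$

The final weights sum to one, so $|B|/N\le\prod_t 1/m_t(c)$.

(iii) Exponential decrease:
Since $s(1-s)\le1/4$,

$$\ln m_t(c)=\int_c^{r_t}\Big(\frac{1-c}{1-s}-\frac cs\Big)ds=\int_c^{r_t}\frac{s-c}{s(1-s)}\,ds\ \ge\ 2(r_t-c)^2.$$

This completes the proof of the following theorem.

**Theorem 1** *Let $c\in(0,1)$ and $\delta>0$. If $r_t\ge c+\delta$ in all $T$ rounds of Figure 1, then*

$$\frac{|B|}{N}\ \le\ \prod_{t=1}^T\frac{r_t^{\,c}(1-r_t)^{1-c}}{c^{\,c}(1-c)^{1-c}}\ \le\ e^{-2\delta^2T}. \tag{4}$$

*In particular, both bounds hold for the maxlabel error of BoostMA.*

This contains Theorem 3 of Eibl and Pfeiffer (2005), which has the same product and the weaker final bound $e^{-\delta^2T}$.

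Remarks: 1.) If $r_t=1$, then $z_t(i)=1$ for all $i$, because all weights $D_t(i)$ are positive. The infinite step size then means that the algorithm stops and uses $h_t$ alone. The error and the product in (4) are both zero, so the bounds remain true. The same holds in Section 3.

2.) The original exponent needs no calculus. With $\gamma=r_t-c$, inequality (1) for $b=1$ gives $(r_t/c)^c\le1+\gamma$ and $((1-r_t)/(1-c))^{1-c}\le1-\gamma$. Thus $1/m_t(c)\le1-\gamma^2\le e^{-\delta^2}$. Eibl and Pfeiffer obtain these two estimates from binomial series.

## 3. Algorithm GrPloss

Both versions of GrPloss are instances of Figure 1, so no further estimate is required. We write

$$u(h,i):=h(x_i,y_i)-\frac1{|Y|-1}\sum_{y\ne y_i}h(x_i,y).$$

This is linear in $h$ and lies in $[-1,1]$ for every base classifier.

**Definition 2** *The pseudo-loss error $plerr$ of $f:X\times Y\to\mathbb R$ is the fraction of training examples with $u(f,i)<0$.*

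### 3.1 General Base Classifiers

GrPloss starts from the uniform distribution, uses

$$U_t=\sum_iD_t(i)u(h_t,i),\qquad\alpha_t=\ln\frac{1+U_t}{1-U_t},\qquad D_{t+1}(i)\propto D_t(i)\,e^{-\alpha_tu(h_t,i)/2},$$

and outputs $f=\sum_t\alpha_th_t$. This is Figure 1 with

$$c=\frac12,\qquad z_t(i)=\frac{1+u(h_t,i)}2,\qquad r_t=\frac{1+U_t}2.$$

By linearity $u(f,i)=2\sum_t\alpha_t(z_t(i)-c)$, so every pseudo-loss error lies in $B$. Theorem 1, with $\delta/2$ in place of $\delta$, now gives Theorem 2 of Eibl and Pfeiffer (2005).

**Theorem 2** *If $U_t\ge\delta>0$ in all $T$ rounds of GrPloss, then*

$$plerr\ \le\ \prod_{t=1}^T\sqrt{1-U_t^2}\ \le\ e^{-\delta^2T/2}.$$

### 3.2 Decision Stumps

Suppose that $\sum_yh_t(x,y)=1$, as for decision stumps that predict label proportions. The version of GrPloss for this case is Figure 1 with $c=1/|Y|$ and $z_t(i)=h_t(x_i,y_i)$, and its output is $f=2(1-c)\sum_t\alpha_th_t$. Here $u(h_t,i)=(z_t(i)-c)/(1-c)$. So again $u(f,i)=2\sum_t\alpha_t(z_t(i)-c)$, and (4) bounds $plerr$.

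The product in (4) equals the bound in Equation 13 of Eibl and Pfeiffer (2005). Indeed, by (2) and (3), the $t$-th factor of their bound is

$$r_te^{-\alpha_t(1-c)}+(1-r_t)e^{\alpha_tc}=\frac{r_t\,m_t(1)+(1-r_t)\,m_t(0)}{m_t(c)}=\frac1{m_t(c)}.$$

### 3.3 Relation to Gradient Descent

Theorem 1 of Eibl and Pfeiffer (2005) interprets GrPloss as gradient descent. The bounds do not depend on it, but we include a derivation for completeness. Let

$$v(f,i)=v_0+\sum_yv_y(i)f(x_i,y),\qquad l(f,i)=e^{v(f,i)},\qquad L(f)=\frac1N\sum_il(f,i)$$

with constants $v_0$ and $v_y(i)$. Let $f_t=f_{t-1}+\alpha_th_t$, and let $D_t$ be the distribution proportional to $l(f_{t-1},i)$. As usual, $\langle\nabla L(f),h\rangle$ is the derivative of $L(f+sh)$ at $s=0$. (For distinct $x_i$ this agrees with their pointwise definition up to a positive constant.) Since $v$ is affine in $f$,

$$l(f+sh,i)=l(f,i)\,e^{s(v(h,i)-v_0)}.$$

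Differentiating at $s=0$ and averaging over $i$ gives

$$\langle-\nabla L(f_{t-1}),h\rangle=L(f_{t-1})\Big(v_0-\sum_iD_t(i)v(h,i)\Big).$$

So maximizing the left side over $h$ means minimizing $\sum_iD_t(i)v(h,i)$, and the left side is nonpositive exactly when this sum is at least $v_0$. Putting $s=\alpha_t$ instead gives $D_{t+1}(i)\propto D_t(i)\,l(\alpha_th_t,i)$. These are the three assertions of their theorem.

## 4. Comparison with Earlier Proofs

We first describe what the proof saves, and then check that it loses nothing in the rate.

### 4.1 Steps of the Proofs

The shortest earlier route to (4) that we know is the method of Schapire and Singer (1999) with a target margin. Rätsch and Warmuth (2005) obtain the same product in this way, with $[-1,1]$ in place of $[0,1]$. The minimization over $\alpha_t$ can be omitted from that route, since the algorithm prescribes $\alpha_t$. One must still relate the error to the normalization constants $Z_t$ through

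$$\prod_tZ_t=\frac1N\sum_ie^{-\sum_t\alpha_t(z_t(i)-c)},$$

bound each $Z_t$ by convexity, insert $\alpha_t$, and verify

$$r_t\Big(\frac{c(1-r_t)}{(1-c)r_t}\Big)^{1-c}+(1-r_t)\Big(\frac{(1-c)r_t}{c(1-r_t)}\Big)^{c}=\frac{r_t^{\,c}(1-r_t)^{1-c}}{c^{\,c}(1-c)^{1-c}}.$$

In Section 2.2 the normalization constant is discarded in the round in which it arises. The sum of fractional powers never appears: its place is taken by $c+(1-c)=1$. The function $m_t$ supplies the update, the step size (the negative slope of $\ln m_t$) and the bound (the value $1/m_t(c)$).

Quoting Hoeffding's lemma does not shorten the earlier route. It gives $Z_t\le\exp(-\alpha_t(r_t-c)+\alpha_t^2/8)$, and for the prescribed $\alpha_t$ this estimate tends to infinity as $r_t\to1$.

The ingredients that remain are classical:

- Inequality (1) is the same convexity that the earlier proofs use.
- That errors are few because they carry large weight is the principle of Freund and Schapire (1997).
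- Step (iii) is the standard proof of Pinsker's inequality for two points. The estimate also occurs in Hoeffding (1963).
- For $c=1/2$, the arithmetic mean used in (i) is the update of Nock and Nielsen (2007), whose analysis compares it with an exponential by the corresponding case of (1). Tran-Thien and Nock (2026) extend that algorithm to several classes.

Our contribution is the shorter derivation, and we claim no novelty for the inequalities themselves.

### 4.2 Sharpness of the Bounds

The following example uses the known connection between boosting and Chernoff bounds (Schapire and Freund, 2012, Chapter 3). Let $r=p/q\in(c,1)$ be rational, and let the $x_i$ run through $\{1,\dots,q\}^T$. Let $h_t(x_i,y_i)$ be 1 if the $t$-th coordinate of $x_i$ is at most $p$, and 0 otherwise.

The weight $D_t(i)$ depends only on the first $t-1$ coordinates. Hence $r_t=r$ in every round, all $\alpha_t$ are equal, and

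$$mxerr=\sum_{k<cT}\binom Tk r^k(1-r)^{T-k}.$$

By Stirling's formula for the last term, together with (4), the $T$-th root of this sum tends to the common factor of the product in (4). So the product has the correct exponential rate. For $c=1/2$ and $r=1/2+\delta$ the factor is $\sqrt{1-4\delta^2}=e^{-2\delta^2+O(\delta^4)}$, so the constant 2 in Theorem 1 cannot be increased.

The example also shows that every proof of (4) proves Chernoff's bound for these binomial tails. Steps (i) and (ii) add just one application of (1) per round to the likelihood ratio proof of that special case.

## 5. Conclusion

We derived the error bounds for BoostMA, GrPloss and GrPloss with decision stumps from one observation. When the update is written as a geometric mean of $c/r_t$ and $(1-c)/(1-r_t)$, it does not increase the total weight. The product bounds follow by counting heavy examples, and the exponential bounds by one integral. The argument uses only the original assumptions and gives $e^{-2\delta^2T}$ in place of $e^{-\delta^2T}$ for BoostMA.
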